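# A short proof that clustered sources share random walks in Personalized PageRank estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Personalized PageRank (PPR) is estimated for many sources, one random walk can often serve several of them. Vial and Subramanian identified the quantity that governs this sharing and bounded it on a stochastic block model with $\sqrt n$ communities. Their theorem says that $\sqrt n$ sources from one community cost as much as $o(\sqrt n)$ separate sources, while sources from distinct communities gain almost nothing.

We give a short proof of this theorem. It rests on one conservation identity, and from the random graph it needs only a lower bound on the degrees and an upper bound on one edge count. The proof also gives more: it covers every cross-community edge probability, improves the $O(\log n/\log\log n)$ bound of the sparse regime to $O(1)$, and yields a conductance bound on arbitrary graphs. We also shorten the proof of the same authors' matrix approximation theorem and strengthen its conclusion.

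## 1 Introduction

Personalized PageRank scores a *target* node by the probability that a short random walk from a *source* node ends there. Applications often need these scores for many sources, and nearby sources send their walks to similar places. How much sampling can they share? Which property of the graph decides this?

Vial and Subramanian [10] studied these questions for an estimator that first runs dynamic programming (DP) forward from each source in a set $S$, and then samples walks from the resulting distributions. The number of walks is governed by a quantity $\|\Sigma_S\|_{\infty,1}\in[1,|S|]$. We regard their stochastic block model theorem [10, Section 5.1.1 and Appendix H] as their main theorem, since it is the one that derives the size of this quantity from the community structure of the graph.

**Our contributions:** We reprove that theorem at full strength, using none of the lemmas of [10].

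1. In Section 4.1, we bound $\|\Sigma_S\|_{\infty,1}$ from above and below on an arbitrary directed graph. The idea is to consider the *total* mass pushed from each node, rather than following the DP through its iterations.

2. In the same section, we deduce the block model theorem from one Chernoff bound and one use of Chebyshev's inequality. A single event handles both placements of the sources and all edge densities.

3. In Section 4.2, we treat the matrix approximation theorem of [10]. One entrywise bound handles both of its sampling distributions, and it removes a factor from each sample requirement.

Section 2 fixes notation, Section 3 compares our arguments with earlier ones, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph on $n$ nodes, without parallel edges and with minimum out-degree $d\ge1$. Its random walk matrix $P$ has $P(u,v)=1/d_{\rm out}(u)$ if $u\to v\in E$, and $P(u,v)=0$ otherwise. For a vector $y$ and $U\subset V$, write
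$$y(U)=\sum_{v\in U}y(v),\qquad P(u,U)=\sum_{v\in U}P(u,v),\qquad U^c=V\setminus U.$$
We write $e_v$ for the indicator vector of $v$, as a row or a column according to context.

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. The PPR matrix is $\Pi=\alpha(I-\beta P)^{-1}$. Its row $\pi_s$ is the law of the endpoint of a walk from $s$ that stops with probability $\alpha$ before each step.

The *forward DP* [2] from a source $s$ maintains nonnegative row vectors $x^s$ and $r^s$, initially $0$ and $e_s$. Each iteration is a *push* at some node $u$. With $a=r^s(u)$, it sets
$$x^s\leftarrow x^s+ae_u,\qquad r^s\leftarrow r^s-ae_u+a\beta P(u,\cdot).$$
Thus $x^s(u)$ is the total mass pushed from $u$, and $\alpha x^s$ is the vector called $p^s$ in [10]. There, $u$ is chosen to maximize $r^s(u)/d_{\rm out}(u)$. The only consequence of this rule that we use is that the first push is at $s$.

At all times,
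$$r^s+x^s=e_s+\beta x^sP. \tag{1}$$
Indeed, (1) holds initially, and a push adds $a\beta P(u,\cdot)$ to both sides.

A push lowers $r^s(V)$ by $\alpha a\le\alpha r^s(V)$, so $r^s$ never vanishes. When the DP stops, define
$$\sigma_s=\frac{r^s}{r^s(V)},\qquad \|\Sigma_S\|_{\infty,1}=\sum_{v\in V}\max_{s\in S}\sigma_s(v).$$

## 3 Related Work

The relevant work falls into three groups: the estimators, the earlier proofs, and the tools that we borrow.

The forward and backward DP are due to Andersen, Chung and Lang [2] and Andersen *et al.* [1], respectively. Lofgren, Banerjee and Goel [7] combined the backward DP with random walks, and Lofgren [6, Section 5.2] used the forward DP to share stored walks between nodes. Other combinations of these stages appear in [11] and, recently, in [3]. The many pair estimators analyzed here are those of [10].

The only earlier proof of the block model theorem that we know of is that of [10, Appendix H]. It bounds the largest residual by an induction over iterations, with a bound that grows exponentially. It turns this into estimates for the pushed residual and the total residual, and feeds those into a second induction for the mass outside a community. It also needs two-sided degree concentration and two separate estimates of the maximum cross-community degree. We keep its division of $\|\Sigma_S\|_{\infty,1}$ by communities. The two inductions are replaced by summing (1) over $V$ and over $S^c$, and the maximum cross-community degree is never needed. Other studies of PPR on block models, such as [4, 5], concern the recovery of communities rather than the sharing of walks.

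As for tools, (1) is the standard push invariant of [2], multiplied by $I-\beta P$ and rescaled. Bounding the PageRank mass that escapes a set by the boundary of that set is also an idea from [2], where it is used on undirected graphs. What we add is that (1) caps $x^s-e_s$ as well as $r^s$, so the escape bound can be summed over all sources in a directed graph. For matrix approximation, [10] uses the matrix Bernstein inequality [9] and two lemmas, each divided into cases. We use the Bernstein inequality for vectors, and we include its short proof, which is due to Pinelis [8].

## 4 Many node pair estimation

### 4.1 Scalar estimation viewpoint

In the sharing scheme of [10], each source $s$ draws $w$ starting nodes independently from $\sigma_s$. If $s$ draws $v$ a total of $W_s(v)$ times, then $\max_sW_s(v)$ walks from $v$ serve all the sources.

Let $J$ be the number of positive values $\sigma_s(v)$, and let $\sigma_{\min}$ be the least of them. Suppose that $\epsilon,p_{\rm fail}\in(0,1)$ and $w>3\log(2J/p_{\rm fail})/(\epsilon^2\sigma_{\min})$. By the Chernoff and union bounds, with probability at least $1-p_{\rm fail}$, every $W_s(v)$ is within a factor $1\pm\epsilon$ of $w\sigma_s(v)$. Maximizing over $s$ and summing over $v$ shows that the number of walks is within the same factor of $w\|\Sigma_S\|_{\infty,1}$. This is the walk count theorem of [10] with its original argument, which we do not claim to improve. The substantial task is to bound $\|\Sigma_S\|_{\infty,1}$, and we first do so deterministically.

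**Proposition 4.1.** *Suppose that the forward DP from each $s\in S$ makes between $1$ and $k$ pushes, where $k<d$. Then*
$$\|\Sigma_S\|_{\infty,1}\le\frac{1}{1-k/d}\Big(1+\frac{|S|}{\alpha d}\Big)\Big(1+\sum_{s\in S}P(s,S^c)\Big). \tag{2}$$
*Moreover, for any pairwise disjoint sets $\{U_s\}_{s\in S}$ of nodes,*
$$\|\Sigma_S\|_{\infty,1}\ge |S|-\frac{k|S|}{d}-\sum_{s\in S}P(s,U_s^c). \tag{3}$$

*Proof.* See Appendix A. ∎

Now let $n$ be a perfect square, and divide $V$ into $\sqrt n$ communities of size $\sqrt n$. Each ordered pair of distinct nodes is an edge independently, with constant probability $p\in(0,1)$ inside a community and probability $q_n$ between communities. As in [10], the source set $S_n$ is fixed before the graph is drawn.

**Theorem 4.2.** *Let $n\ge16$ and $q_n\in[0,1]$. Suppose that the forward DP from each source makes between $1$ and $k$ pushes, where $k\le p\sqrt n/4$. Each of the following holds with probability at least $1-n^{-1/2}-ne^{-p\sqrt n/24}$.*

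- *If $S_n$ is a community, then*
$$\|\Sigma_{S_n}\|_{\infty,1}\le\frac{30}{\alpha p^2}\,(1+q_nn).$$
- *If $S_n$ contains exactly one node of each community, then*
$$\|\Sigma_{S_n}\|_{\infty,1}\ge\sqrt n-\frac{2k+4(1+q_nn)}{p}.$$

*Proof.* See Appendix B. ∎

The theorem of [10] assumes $q_n=o(1/\sqrt n)$ and $k=o(\sqrt n)$. Under these assumptions, Theorem 4.2 applies for all large $n$, and its probability bound tends to $1$. It gives all three assertions of [10]:

| Sources | Bound on $\Vert\Sigma_{S_n}\Vert_{\infty,1}$ in [10] | Bound from Theorem 4.2 |
|---|---|---|
| One community, $q_n=\Omega(\log n/n)$ | $O(q_nn)$ | $O(q_nn)$ |
| One community, $q_n=\Theta(1/n)$ | $O(\log n/\log\log n)$ | $O(1)$ |
| Distinct communities | at least $(1-\delta)\sqrt n$, for each fixed $\delta\in(0,1)$ | at least $\sqrt n-O(k+q_nn)=(1-o(1))\sqrt n$ |

Two further consequences are worth recording.

- Since $\|\Sigma_S\|_{\infty,1}\ge1$ always, the bound in the second row has the optimal order.
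- Let $\mathrm{vol}(S)=\sum_{s\in S}d_{\rm out}(s)$. The conductance $\Phi(S)$ of a nonempty proper subset $S$ is the number of edges leaving $S$, divided by $\min\{\mathrm{vol}(S),\mathrm{vol}(S^c)\}$. The sum in (2) is therefore at most $\Phi(S)\,\mathrm{vol}(S)/d$. This gives an upper bound on $\|\Sigma_S\|_{\infty,1}$ in terms of conductance, a relationship that [10] observed experimentally. The bound is most useful when $|S|=O(d)$.

### 4.2 Matrix approximation viewpoint

Let $S$ and $T$ be sets of $l$ sources and $l$ targets. The aim is now to estimate the submatrix $\Pi(S,T)$.

The *backward DP* from $t\in T$ maintains column vectors $(\bar p^t,\bar r^t)$, initially $(0,e_t)$. An update at $v$, with $a=\bar r^t(v)$, adds one of the following to this pair:
$$a\big(\alpha e_v,\ \beta Pe_v-e_v\big)\qquad\text{or}\qquad a\big(\bar p^v,\ \bar r^v-e_v\big).$$
The second is the `Merge` update of [10], used when $v$ is a target that has already been processed. Both updates preserve nonnegativity. Both also preserve the identity $\Pi e_t=\bar p^t+\Pi\bar r^t$: the first because $\Pi(I-\beta P)=\alpha I$, and the second by the same identity for $v$.

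Multiplying (1) on the right by $\Pi$ gives $\pi_s=\alpha x^s+r^s\Pi$. Hence
$$\pi_s(t)=\bar p^t(s)+\alpha x^s\bar r^t+r^s\Pi\bar r^t, \tag{4}$$
and all three terms are nonnegative. The two DPs are run until $r^s(V)\le r^s_{\max}$ for all $s\in S$ and $\|\bar r^t\|_\infty\le r^t_{\max}$ for all $t\in T$. The two thresholds do not depend on the node, and we write $\rho=r^s_{\max}r^t_{\max}$.

To estimate the last term of (4), take a distribution $\sigma$ on $V$ and a number $\kappa$ such that $\sigma_s\le\kappa\sigma$ entrywise for all $s\in S$. The two choices in [10] are
$$\sigma_{\rm avg}=\frac1l\sum_{s\in S}\sigma_s\quad(\kappa=l),\qquad\quad \sigma_{\max}=\frac{\max_{s\in S}\sigma_s}{\|\Sigma_S\|_{\infty,1}}\quad(\kappa=\|\Sigma_S\|_{\infty,1}).$$
Draw $\mu\sim\sigma$, draw $\nu\sim\pi_\mu$ by a random walk, and form the $l\times l$ matrix
$$X(s,t)=\frac{r^s(\mu)\,\bar r^t(\nu)}{\sigma(\mu)}.$$
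The estimate $\hat\Pi(S,T)$ replaces the last term of (4) by the average of $w$ independent copies of $X$.

**Theorem 4.3.** *Let $\epsilon>0$ and $p_{\rm fail}\in(0,1)$, and suppose that*
$$w\ge l\kappa\rho\,\log(2/p_{\rm fail})\,\frac{6+2\epsilon}{3\epsilon^2}.$$
*Then $\|\hat\Pi(S,T)-\Pi(S,T)\|_F\le\epsilon$ with probability at least $1-p_{\rm fail}$.*

*Proof.* See Appendix C. ∎

The matrix theorem of [10] assumes $w\ge L\rho\log(2l/p_{\rm fail})(6+4\epsilon)/(3\epsilon^2)$, where
$$L=l^2\sqrt{\mathrm{srank}(\Pi(S,T))}\ \text{ for }\sigma_{\rm avg},\qquad L=l^{3/2}\|\Sigma_S\|_{\infty,1}\ \text{ for }\sigma_{\max}.$$
It concludes that the error in operator norm is at most $\epsilon\max\{\|\Pi(S,T)\|_2,1\}$. The stable rank $\mathrm{srank}(A)=\|A\|_F^2/\|A\|_2^2$ is at least $1$, so $L\ge l\kappa$ in both cases. Since $\|\cdot\|_2\le\|\cdot\|_F$, Theorem 4.3 implies that theorem. It saves the stable rank factor for $\sigma_{\rm avg}$ and a factor $\sqrt l$ for $\sigma_{\max}$.

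## 5 Conclusions

The effect of clustering on walk sharing follows from conservation of mass. A source pushes at most $1/\alpha$ in total, so no node receives more than $1/(\alpha d)$ from it, and mass can leave a community only through its boundary. The argument does not depend on the order of the pushes after the first, so it applies equally to other push schedules. It does rely on a large minimum degree, and a comparably sharp bound for sparse communities remains a natural next step.

## Appendix A. Proof of Proposition 4.1

Fix $s\in S$, and abbreviate $r=r^s$, $x=x^s$ and $h=\beta/(\alpha d)$. We make three observations.

*No node receives much mass.* Summing (1) over $V$ gives $r(V)+\alpha x(V)=1$, so $x(V)\le1/\alpha$. The entries of $P$ are at most $1/d$, so each entry of $r+(x-e_s)=\beta xP$ is at most $h$. Both $r$ and $x-e_s$ are nonnegative, the latter because of the first push. Hence
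$$r(v)\le h,\qquad x(v)\le e_s(v)+h\qquad\text{for all }v\in V. \tag{5}$$

*Mass outside $S$ has crossed the boundary.* Summing (1) over $S^c$ gives
$$r(S^c)+x(S^c)=\beta\sum_{u\in V}x(u)P(u,S^c).$$
The terms with $u\notin S$ contribute at most $x(S^c)$. Hence
$$r(S^c)\le\beta\sum_{u\in S}x(u)P(u,S^c). \tag{6}$$

*Most of the first push stays in place.* After the first push, $r=\beta P(s,\cdot)$. Later pushes do not increase $r(V)$, and they can decrease $r$ only at the nodes pushed. There are fewer than $k$ such nodes, and each held at most $\beta/d$ after the first push. Hence
$$\beta\big(P(s,U)-k/d\big)\le r(U)\le\beta\qquad\text{for all }U\subset V. \tag{7}$$

We now combine the sources. By (5), $\sum_{s\in S}x^s(u)\le1+|S|h$ for every $u$. Using (5) inside $S$ and (6) outside $S$,
$$\sum_{v\in V}\max_{s\in S}r^s(v)\ \le\ |S|h+\sum_{s\in S}r^s(S^c)\ \le\ |S|h+\beta(1+|S|h)\sum_{u\in S}P(u,S^c).$$
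The right side is at most $\beta\big(1+\frac{|S|}{\alpha d}\big)\big(1+\sum_{u\in S}P(u,S^c)\big)$. By (7), $r^s(V)\ge\beta(1-k/d)$ for every $s$. Dividing gives (2).

Finally, (7) gives $\sigma_s(U_s)\ge r^s(U_s)/\beta\ge1-P(s,U_s^c)-k/d$. The sets $U_s$ are disjoint, so $\|\Sigma_S\|_{\infty,1}\ge\sum_{s\in S}\sigma_s(U_s)$, and (3) follows. ∎

## Appendix B. Proof of Theorem 4.2

Put $N=\sqrt n=|S_n|$ and $\gamma=1+q_nn$, and let $U_s$ be the community containing $s$.

The number of edges from a given node into its own community is binomial, with mean $m=p(N-1)\ge3pN/4$. By the Chernoff bound, it is below $2m/3$ with probability at most $e^{-m/18}\le e^{-pN/24}$. So $d\ge pN/2$, except with probability at most $ne^{-pN/24}$.

Let $Y$ count the edges $s\to v$ with $s\in S_n$ and $v\notin U_s$. It is binomial, with mean and variance at most $N\gamma$. By Chebyshev's inequality, $Y\le2N\gamma$, except with probability at most $1/(N\gamma)\le1/N$.

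When both bounds hold,
$$\frac kd\le\frac12,\qquad\frac Nd\le\frac2p,\qquad\sum_{s\in S_n}P(s,U_s^c)\le\frac Yd\le\frac{4\gamma}p.$$
If $S_n$ is a community, then every $U_s$ equals $S_n$, and (2) gives
$$\|\Sigma_{S_n}\|_{\infty,1}\le2\Big(1+\frac2{\alpha p}\Big)\Big(1+\frac{4\gamma}p\Big)\le\frac{30\gamma}{\alpha p^2}.$$
If the sources lie in distinct communities, then the sets $U_s$ are disjoint, and (3) gives $\|\Sigma_{S_n}\|_{\infty,1}\ge N-2k/p-4\gamma/p$. ∎

## Appendix C. Proof of Theorem 4.3

We use the following case of the Bernstein inequality for vectors, proved in Appendix C.1.

**Lemma C.1** (see [8, Section 3]). *Let $M>0$, and let $\xi_1,\dots,\xi_w$ be independent mean-zero random vectors in a Euclidean space, with $\|\xi_i\|\le M$ and $\mathbb E\|\xi_i\|^2\le M$. Then for every $\epsilon>0$,*
$$\mathbb P\Big[\Big\|\sum_{i=1}^w\xi_i\Big\|\ge w\epsilon\Big]\le2\exp\Big(-\frac{3w\epsilon^2}{(6+2\epsilon)M}\Big).$$

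Since $\sigma_s\le\kappa\sigma$, the entries of $X$ lie in $[0,\kappa\rho]$, and the support of $\sigma$ contains that of every $r^s$. So $\mathbb EX(s,t)=r^s\Pi\bar r^t$, which is at most $\pi_s(t)$ by (4). Each $\pi_s$ is a probability vector, and therefore
$$\|X-\mathbb EX\|_F\le l\kappa\rho,\qquad \mathbb E\|X-\mathbb EX\|_F^2\le\sum_{s,t}\mathbb E\big[X(s,t)^2\big]\le\kappa\rho\sum_{s,t}\pi_s(t)\le l\kappa\rho.$$
The error $\hat\Pi(S,T)-\Pi(S,T)$ is the average of $w$ independent copies of $X-\mathbb EX$. Lemma C.1, with the Frobenius norm and $M=l\kappa\rho$, proves the theorem. ∎

### C.1 Proof of Lemma C.1

We follow Pinelis [8]. Fix vectors $z$ and $y$, and put $a=\|y\|$ and
$$f(\tau)=\cosh\|z+\tau y\|=\sum_{j\ge0}\frac{\|z+\tau y\|^{2j}}{(2j)!}.$$
For $j\ge1$, the Cauchy–Schwarz inequality shows that the second derivative of $\|z+\tau y\|^{2j}$ is at most $2j(2j-1)a^2\|z+\tau y\|^{2j-2}$. So $f''(\tau)\le a^2f(\tau)\le a^2e^{\tau a}f(0)$ for $\tau\ge0$. Taylor's formula with integral remainder gives
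$$f(1)\le f(0)+f'(0)+(e^a-1-a)f(0).$$
Here $f'(0)$ is linear in $y$. Also, $e^a-1-a\le a^2/(2(1-a/3))$ for $0\le a<3$, because $j!\ge2\cdot3^{j-2}$ for $j\ge2$.

Take $y=\theta\xi_i$, where $\theta=\epsilon/(M(1+\epsilon/3))$, so that $a\le\theta M<3$. The term $f'(0)$ has mean zero, and hence
$$\mathbb E\cosh\|z+\theta\xi_i\|\le\Big(1+\frac{\theta^2M}{2(1-\theta M/3)}\Big)\cosh\|z\|=\Big(1+\frac{\theta\epsilon}2\Big)\cosh\|z\|.$$
By independence, applying this $w$ times gives $\mathbb E\cosh\|\theta\sum_i\xi_i\|\le e^{w\theta\epsilon/2}$. Markov's inequality now bounds the probability in the lemma by $e^{w\theta\epsilon/2}/\cosh(w\theta\epsilon)\le2e^{-w\theta\epsilon/2}$, which is the stated bound. ∎
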